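\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\trans}{^{\top}}
\newcommand{\hS}{\widehat{\Sigma}}
\newcommand{\hO}{\widehat{\Omega}}
\newcommand{\tO}{\widetilde{\Omega}}
\newcommand{\cO}{\check{\Omega}}
\newcommand{\hb}{\widehat{\beta}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mE}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}
\title{Instance-optimal precision matrix estimation via the sparse column-wise inverse operator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

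\begin{abstract}
We study the estimation of a precision matrix $\Omega$ from a pilot covariance estimator with entrywise error at most $\delta$. Wu, Wang and Liu bounded the error of the sparse column-wise inverse operator (SCIO) in terms of the matrix $\ell_1$ norm of $\Omega$, assuming $\ell_q$ sparsity with $q<1$ and a smallness condition. We remove these assumptions and replace the $\ell_1$ norm of column $j$ by an effective $\ell_1$ norm $\mu_j$, which can be smaller by a power of the dimension. For every covariance matrix, a calibrated SCIO estimates the $(i,j)$ entry of $\Omega$ within $10\delta\mu_i\mu_j$. Up to an absolute constant, it is locally minimax at every covariance matrix and in every norm on the columns. The same holds statistically for data with bounded fourth moments. We also determine the minimax error over well-conditioned $\ell_q$ balls for all $0\le q<2$, and SCIO attains it without knowing the ball.
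\end{abstract}

\noindent\textbf{keywords:} heavy tails, Lasso, local minimax error, precision matrix, weak sparsity

\section{Introduction}

Many estimators of a high dimensional precision matrix $\Omega=\Sigma^{-1}=(\omega_{ij})_{p\times p}$ have two steps. The first produces a pilot estimator $\hS$ that is accurate entry by entry,
\begin{align}\label{eq:pilot}
\|\hS-\Sigma\|_\infty\le\delta ,
\end{align}
and the second computes a regularized inverse of $\hS$. The second step may be the graphical Lasso \citep{yuanlin}, a Dantzig-type program such as CLIME \citep{yuan,clime}, or the sparse column-wise inverse operator (SCIO) of \cite{scio}. Pilots with $\delta\asymp\sqrt{\log p/n}$ are available for sub-Gaussian data, heavy-tailed data \citep{avella} and non-paranormal data \citep{skeptic}. A theorem that uses only \eqref{eq:pilot} therefore covers all these models.

Such theorems usually assume a bound on the matrix $\ell_1$ norm $\|\Omega\|_{L_1}$, together with weak sparsity,
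\begin{align}\label{eq:lq}
\max_{1\le j\le p}\sum_{i=1}^p|\omega_{ij}|^q\le s ,
\end{align}
for some $0\le q<1$. \cite{clime} proved one for CLIME. \cite{wwl} proved one for the symmetrized SCIO estimator $\tO$: if the penalty level satisfies $\lambda\ge3\|\Omega\|_{L_1}\|\hS-\Sigma\|_\infty$ and $\|\Omega\|_{L_1}^{-q}\lambda^{1-q}s\le1/2$, then
\begin{align}\label{eq:wwl}
\|\tO-\Omega\|_\infty\le4\|\Omega\|_{L_1}\lambda,\qquad
\|\tO-\Omega\|_{L_1}\le66\,s\,(\|\Omega\|_{L_1}\lambda)^{1-q}.
\end{align}
At best, the entrywise bound has order $\delta\|\Omega\|_{L_1}^2$. It is the same for all entries, and one slowly decaying column can make it diverge with $p$.

The dependence on $\|\Omega\|_{L_1}$ has been reduced or removed by using more about the data than \eqref{eq:pilot}. See \cite{sunzhang}, \cite{ren} and \cite{aclime} for Gaussian and related models, and \cite{zhao26} for SCIO with normal scores in the Gaussian copula model. \cite{bradic} studied linear functionals of approximately sparse regressions without $\ell_1$ bounds, again using the sampling model. The closest upper bound we know that rests on entrywise accuracy is Theorem 1 of \cite{cns}. It concerns a program of the same form as SCIO, and controls the prediction error when the target is well approximated by a vector of bounded $\ell_1$ norm. Where these papers prove optimality, it is in the worst case over a sparsity class.

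This article determines how accurately each column of $\Omega$ can be recovered from \eqref{eq:pilot}, separately for every $\Sigma$. The answer depends on an effective $\ell_1$ norm, defined in \eqref{eq:mu}. There are three main results.
\begin{itemize}
\item The entrywise bound in \eqref{eq:wwl} holds for every $\Sigma$, with the effective norm in place of $\|\Omega\|_{L_1}$ in both the bound and the condition on $\lambda$. In the $\ell_1$ bound for the columns, $\|\Omega\|_{L_1}$ can be replaced by the spectral norm. No smallness condition is needed (Theorems \ref{thm:1} and \ref{thm:2}).
\item At every $\Sigma$ and in every norm on the columns, no procedure improves on a calibrated SCIO by more than an absolute constant, in a local minimax sense (Theorem \ref{thm:3}). Under bounded fourth moments, this remains true for procedures that see the whole sample (Corollary \ref{cor:2}).
\item Weak sparsity can be extended to $0\le q<2$, with no bound on $\|\Omega\|_{L_1}$. We find the minimax error for well-conditioned matrices on this whole range (Theorem \ref{thm:4}).
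\end{itemize}

Several tools are borrowed. The effective norm is a Peetre $K$-functional, and such functionals appear in prediction bounds for greedy methods and the Lasso \citep{barron,massart}. Tuning in proportion to the $\ell_1$ norm of the solution goes back to \cite{rt}, and was applied to precision matrices by \cite{epic}. Stationary points for indefinite Gram matrices were analyzed by \cite{loh}. The lower bounds use the two-point method of \cite{donoho}, in the local spirit of \cite{cailow}. To our knowledge, the matching upper and lower bounds at every $\Sigma$ are new.

Section 2 states the deterministic results, and Section 3 applies them to specific pilots. Section 4 discusses their scope. All proofs are in the Appendix.

\section{Main results}

We write $|a|_r$ for the $\ell_r$ norm of a vector, and $|a|_A=(a\trans Aa)^{1/2}$ when $A\succeq0$. For a matrix $A$ with columns $A_{\cdot,j}$, we use
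\begin{itemize}
\item the spectral norm $\|A\|_2$;
\item the column norms $\|A\|_{1\to r}=\max_j|A_{\cdot,j}|_r$ for $1\le r\le\infty$;
\item the matrix $\ell_1$ norm $\|A\|_{L_1}=\|A\|_{1\to1}$ and the entrywise norm $\|A\|_\infty=\|A\|_{1\to\infty}$.
\end{itemize}
The $j$th coordinate vector is $e_j$, and $\beta_j^*=\Omega e_j$. We set $0^0=0$. Throughout, $\Sigma$ is positive definite, $\hS$ is symmetric and $\delta>0$.

\subsection{SCIO and the effective $\ell_1$ norm}

The SCIO estimator is $\hO=(\hb_1,\ldots,\hb_p)$, where
\begin{align}\label{eq:scio}
\hb_j\in\argmin_{\beta\in\mR^p}\Big\{\frac12\beta\trans\hS\beta-e_j\trans\beta+\lambda|\beta|_1\Big\}.
\end{align}
Its KKT condition is
\begin{align}\label{eq:kkt}
\hS\hb_j-e_j+\lambda z=0\quad\text{for some $z$ with }|z|_\infty\le1,\ \ z\trans\hb_j=|\hb_j|_1 .
\end{align}

For $x\in\mR^p$, define the \emph{effective $\ell_1$ norm} of $\Omega x$ at level $\delta$ by
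\begin{align}\label{eq:mu}
\mu(x)=\min_{b\in\mR^p}\big\{|b|_1+\delta^{-1/2}|\Omega x-b|_\Sigma\big\},
\end{align}
and put $\mu_j=\mu(e_j)$ and $\mu_*=\max_j\mu_j$. Part of the vector is measured by its $\ell_1$ norm, and the rest by the standard deviation of the corresponding linear combination of the variables. The choices $b=\Omega x$ and $b=0$ give
\begin{align}\label{eq:trivial}
\mu(x)\le\min\big\{|\Omega x|_1,\ \delta^{-1/2}|x|_\Omega\big\},\qquad\text{so}\quad \mu_*\le\|\Omega\|_{L_1}.
\end{align}

We consider two tuning rules. Each comes with a number $\lambda_j$ that is used only to state the bounds.
\begin{itemize}
\item[(T1).] (\textbf{Fixed penalty}) The pilot is positive semidefinite, and $\hb_j$ solves \eqref{eq:scio} with some $\lambda\ge3\delta\mu_j$. Put $\lambda_j=\lambda$.
\item[(T2).] (\textbf{Calibrated penalty}) The vector $\hb_j$ is any solution of \eqref{eq:kkt} with $\lambda=3\delta|\hb_j|_1$. Put $\lambda_j=6\delta\mu_j$.
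\end{itemize}
Rule (T2) needs only $\hS$ and $\delta$. It asks for a stationary point of
\begin{align}\label{eq:cal}
\frac12\beta\trans\hS\beta-e_j\trans\beta+\frac{3\delta}{2}|\beta|_1^2 .
\end{align}
When $\hS\succeq0$, this is a convex problem whose solutions lie on the usual SCIO path.

\subsection{SCIO for an arbitrary precision matrix}

The first theorem controls every linear functional of the error in one column.

\begin{theorem}\label{thm:1}
Assume \eqref{eq:pilot}. Under either (T1) or (T2), a solution $\hb_j$ exists. Every solution satisfies $|\hb_j|_1\le2\mu_j$ and
\begin{align}\label{eq:main}
|x\trans(\hb_j-\beta_j^*)|\le\frac53\,\lambda_j\,\mu(x)\qquad\text{for all }x\in\mR^p .
\end{align}
Moreover, with $K=\|\Omega\|_2$ and $S_j=\sum_i\min\{K\lambda_j,|\omega_{ij}|\}$,
\begin{align}\label{eq:capped}
|\hb_j-\beta_j^*|_1\le6S_j,\qquad |\hb_j-\beta_j^*|_2^2\le4K\lambda_jS_j .
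\end{align}
If \eqref{eq:lq} holds with $0\le q\le1$, then $S_j\le s(K\lambda_j)^{1-q}$.
\end{theorem}

The quantity $S_j$ is a capped $\ell_1$ measure, as in \cite{sunzhang}.

We use two symmetrizations. Following \cite{clime}, let $\tO=(\tilde\omega_{ij})$ keep, for each pair $\{i,j\}$, whichever of the two corresponding entries of $\hO$ is smaller in absolute value. Following \cite{yuan}, let $\cO$ be a symmetric matrix closest to $\hO$ in the matrix $\ell_1$ norm.

\begin{theorem}\label{thm:2}
Assume \eqref{eq:pilot}, let every column be computed by (T1) or (T2), and put $\lambda_*=\max_j\lambda_j$. Then $\|\tO-\Omega\|_\infty\le\frac53\mu_*\lambda_*$. If all columns use (T2), then
\begin{align}\label{eq:entry}
|\tilde\omega_{ij}-\omega_{ij}|\le10\,\delta\,\mu_i\mu_j\qquad\text{for all }i,j .
\end{align}
Under either rule, if \eqref{eq:lq} holds with $0\le q<1$, then
\begin{align*}
\|\tO-\Omega\|_{L_1}&\le6s(\|\Omega\|_2\lambda_*)^{1-q}+2s(\mu_*\lambda_*)^{1-q},\\
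\|\cO-\Omega\|_2\le\|\cO-\Omega\|_{L_1}&\le12s(\|\Omega\|_2\lambda_*)^{1-q}.
\end{align*}
\end{theorem}

\begin{remark}
These results contain Theorems 1 and 2 of \cite{wwl}, whose proof also uses $\hS\succeq0$. Given their $\lambda>0$, take $\delta=\lambda/(3\|\Omega\|_{L_1})$, so that \eqref{eq:pilot} and (T1) hold. Both $\mu_*$ and $\|\Omega\|_2$ are at most $\|\Omega\|_{L_1}$. Hence \eqref{eq:wwl} holds without the smallness condition, and with constants $5/3$ and $8$ in place of $4$ and $66$.
\end{remark}

\begin{remark}\label{rem:hub}
The gain can be a power of $p$. Fix $1/2<a<1$ and let $\Omega=I+e_1\theta\trans+\theta e_1\trans$. Here $\theta_1=0$ and $\theta_i=c\,i^{-a}$ for $i\ge2$, with $c=c(a)>0$ so small that $|\theta|_2\le1/2$. Suppose $1/p\le\delta\le1$. Then $\delta\|\Omega\|_{L_1}^2\asymp\delta p^{2-2a}$. On the other hand, letting $b$ keep the first $\lfloor1/\delta\rfloor$ coordinates of $\beta_1^*$ gives $\mu_1=O(\delta^{a-1})$, while $\mu_i\le3/2$ for $i\ge2$. By \eqref{eq:entry}, the error is $O(\delta^{2a-1})$ for $\omega_{11}$, it is $O(\delta^a)$ in the rest of the first row and column, and it is $O(\delta)$ elsewhere. None of these bounds involves $p$.
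\end{remark}

\begin{remark}
Consistency needs no rate of decay. Let $\omega_{ij}=f_{i-j}$, where the $f_l$ are the Fourier coefficients of a fixed even function with values in $[1/\kappa,\kappa]$. For every $m$,
\[
\sqrt\delta\,\mu_*\le\sqrt\delta\sum_{|l|\le m}|f_l|+\Big(\kappa\sum_{|l|>m}f_l^2\Big)^{1/2}.
\]
So the bound \eqref{eq:entry} tends to zero with $\delta$, uniformly in $p$, even when $\sum_l|f_l|=\infty$.
\end{remark}

\subsection{Optimality at every covariance matrix}

Fix $\Sigma$ and consider the neighbourhood
\[
\cN_\delta(\Sigma)=\{\Sigma+F:\ F\succeq0,\ \|F\|_\infty\le\delta\}.
\]
It consists of the covariance matrices obtained by adding to the data an independent noise vector whose coordinates have variance at most $\delta$.

Every seminorm on $\mR^p$ has the form $|v|_\cX=\max_{x\in\cX}|x\trans v|$ for a nonempty compact set $\cX$. Put $\mu(\cX)=\max_{x\in\cX}\mu(x)$. For any map $T$ from symmetric matrices to $\mR^p$, define its local error for column $j$ by
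\[
R(T)=\sup\big\{|T(\hS)-(\Sigma')^{-1}e_j|_\cX:\ \Sigma'\in\cN_\delta(\Sigma),\ \|\hS-\Sigma'\|_\infty\le\delta\big\}.
\]

\begin{theorem}\label{thm:3}
Let $T_{\rm SCIO}$ return any solution of (T2) for column $j$. For every $p$, $\Sigma\succ0$, $\delta>0$, $j$ and $\cX$,
\[
\frac1{20}\,\delta\,\mu_j\,\mu(\cX)\ \le\ \inf_TR(T)\ \le\ R(T_{\rm SCIO})\ \le\ 40\,\delta\,\mu_j\,\mu(\cX).
\]
\end{theorem}

The competing map $T$ may depend on the centre $\Sigma$ and on the loss, whereas SCIO uses neither. Taking $\cX=\{e_i\}$ shows that \eqref{eq:entry} has the optimal order at every entry of every precision matrix. In particular, along any sequence of problems, entrywise consistency uniformly over $\cN_\delta(\Sigma)$ is possible if and only if $\delta\mu_*^2\to0$.

\begin{remark}
The lower bound uses only $\Sigma$ and one alternative $\Sigma'$ with $\Sigma\preceq\Sigma'\preceq2\Sigma$, so it holds for any neighbourhood containing this pair. The full entrywise ball is too large to be a useful benchmark. If $\Sigma=I$ and $p\ge1/\delta$, it contains $I-\gamma\one\one\trans$ for all $0<\gamma<1/p$, and every procedure has unbounded error on these matrices.
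\end{remark}

\subsection{SCIO for weak sparsity with $0\le q<2$}

Sparsity is additional information, and the alternative in Theorem \ref{thm:3} need not have a sparse inverse. We now show that the same estimator is also optimal when sparsity is known. Fix $\kappa\ge4$. For $s\ge1$ and $1\le M\le\infty$, let
\[
\cV_q(s,M)=\Big\{\Omega:\ \kappa^{-1}I\preceq\Omega\preceq\kappa I,\ \ \max_j\sum_i|\omega_{ij}|^q\le s,\ \ \|\Omega\|_{L_1}\le M\Big\}.
\]
Define
\begin{align}\label{eq:rate}
\bar\mu=\begin{cases}\min\{M,\ s^{1/(2-q)}\},&0\le q\le1,\\ \min\{M,\ s^{1/q}\delta^{1/q-1}\},&1<q<2,\end{cases}
\qquad t=\delta\bar\mu,\qquad k=\min\{st^{-q},\ \delta^{-1}\},
\end{align}
and
\[
\psi_r=k^{1/r}\;t\;\bar\mu^{\max\{0,\,1-2/r\}} .
\]

\begin{theorem}\label{thm:4}
Let $0\le q<2$, $\max\{1,q\}\le r\le\infty$ and $0<\delta\le1$.
\begin{itemize}
\item[(i)] If $\Omega\in\cV_q(s,M)$ and \eqref{eq:pilot} holds, then SCIO with (T2) satisfies $\|\hO-\Omega\|_{1\to r}\le C\psi_r$, where $C$ depends only on $\kappa$.
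\item[(ii)] Suppose $s,M\ge8$, $\delta\bar\mu^2\le1$ and $p\ge2k$. For every matrix-valued map $T$, there are $\Omega\in\cV_q(s,M)$ and a positive definite pilot satisfying \eqref{eq:pilot} such that $\|T(\hS)-\Omega\|_{1\to r}\ge c\,\psi_r$. Here $c>0$ is an absolute constant.
\end{itemize}
\end{theorem}

Projecting $\hO$ onto the symmetric matrices in the norm $\|\cdot\|_{1\to r}$ at most doubles its error. The condition $\delta\bar\mu^2\le1$ says that $\psi_\infty\le1$. For the two norms in \eqref{eq:wwl}, the minimax errors are
\[
\psi_\infty=\begin{cases}\min\{\delta M^2,\ \delta s^{2/(2-q)}\},&q\le1,\\ \min\{\delta M^2,\ s^{2/q}\delta^{2/q-1}\},&q>1,\end{cases}
\qquad\quad \psi_1=\min\{s(\delta\bar\mu)^{1-q},\ \bar\mu\}\quad(q\le1).
\]
For comparison, \eqref{eq:wwl} gives $\delta M^2$ and $s(\delta M^2)^{1-q}$ when $q<1$.

\begin{remark}\label{rem:two}
For $1<q<2$, fixed $s$ and $M=\infty$, the rate is $\delta^{1/q-1/r}$ when $q\le r\le2$, and $\delta^{(2/q-1)(1-1/r)}$ when $r\ge2$. The range of $q$ cannot be enlarged: on $\cV_2(8,\infty)$, the minimax entrywise error is bounded away from zero whenever $p\ge2/\delta$.
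\end{remark}

\section{Applications of the framework}

\subsection{Sample covariance matrix and rank-based estimation}

Let $X_1,\ldots,X_n$ be independent copies of $X=(X^{(1)},\ldots,X^{(p)})\trans$. The following pilot bounds are known.

\begin{proposition}[\citealt{scio}, Lemma 1; \citealt{skeptic}, Theorems 4.1 and 4.2]\label{prop:1}
Suppose $\log p=o(n)$. In each case below, \eqref{eq:pilot} holds with probability $1-O(p^{-1})$ for $\delta=C_0\sqrt{\log p/n}$, where $C_0$ is a large enough constant.
\begin{itemize}
\item[(a)] The pilot is the sample covariance matrix, and $\max_i\mE\exp\{\eta(X^{(i)}-\mE X^{(i)})^2\}\le K_0$ for constants $\eta,K_0>0$.
\item[(b)] The vector $X$ is non-paranormal with latent correlation matrix $\Sigma$, and the pilot is the sine-transformed Kendall or Spearman matrix.
\end{itemize}
\end{proposition}

\begin{corollary}\label{cor:1}
In either case, use (T2) with this $\delta$, and let $\Omega\in\cV_q(s,M)$. For large $n$, with probability $1-O(p^{-1})$,
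\begin{align*}
\|\cO-\Omega\|_{L_1}&\le CsM^{1-q}\Big(\frac{\log p}{n}\Big)^{(1-q)/2}&&\text{if }0\le q<1,\\
\|\tO-\Omega\|_\infty&\le Cs^{2/q}\Big(\frac{\log p}{n}\Big)^{1/q-1/2}&&\text{if }1\le q<2,
\end{align*}
where $C$ depends only on $\kappa$ and $C_0$.
\end{corollary}

On this class, the corresponding corollaries of \cite{wwl} give $M^{2-2q}$ in the first line and do not cover the second. The rank-based pilots can be used without projection onto the positive definite cone.

\subsection{Robust matrix estimation}

Under bounded fourth moments, the pilot can be chosen so that the two-step approach loses only a constant factor. Let $\cP(\sigma)$ be the set of distributions with nonsingular covariance matrix and
\[
\max_i\mE(X^{(i)}-\mE X^{(i)})^4\le\sigma^4 .
\]
We use a median-of-means pilot.

\begin{proposition}[\citealt{lm}, Theorem 2]\label{prop:2}
Split $Lm$ i.i.d.\ real variables with variance $v$ into $L$ blocks of size $m$. With probability at least $1-e^{-L/8}$, the median of the block means is within $2\sqrt{v/m}$ of the expectation.
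\end{proposition}

Fix $0<\alpha\le\min\{1/4,1/p\}$ and suppose $n\ge50\log(1/\alpha)$. Put $Z_l=(X_{2l}-X_{2l-1})/\sqrt2$. Let $\hS$ be the entrywise median of means of the matrices $Z_lZ_l\trans$, with $L=\lceil8\log(p^2/\alpha)\rceil$ blocks of size $\lfloor n/(2L)\rfloor$. Set
\[
\delta_n=\sigma^2\sqrt{\frac{\log(1/\alpha)}{4n}} .
\]
In the next statement, $\mu$ is computed at level $\delta_n$ from the covariance matrix $\Sigma$ of $P$.

\begin{corollary}\label{cor:2}
\begin{itemize}
\item[(i)] Use (T2) with $\delta=320\delta_n$. For every $P\in\cP(2\sigma)$, with probability at least $1-\alpha$,
\[
|x\trans(\hb_j-\beta_j^*)|\le C\delta_n\,\mu_j\,\mu(x)\qquad\text{for all $j$ and $x$},
\]
where $C$ is an absolute constant.
\item[(ii)] For every $P\in\cP(\sigma)$, $j$ and $x$, there is $P'\in\cP(2\sigma)$, with covariance matrix in $\cN_{\delta_n}(\Sigma)$, that has the following property. Under at least one of $P$ and $P'$, any estimator of $x\trans\Omega e_j$ from $X_1,\ldots,X_n$ has error at least $\delta_n\mu_j\mu(x)/20$ with probability greater than $\alpha$.
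\end{itemize}
\end{corollary}

By Lemma \ref{lem:1} below, the effective norms under $P'$ are at most twice those under $P$. The two parts therefore match at every $P\in\cP(\sigma)$. For the usual confidence level $\alpha=p^{-\tau}$ with $\tau\ge1$, the optimal error for $\omega_{ij}$ has order $\sigma^2\mu_i\mu_j\sqrt{\tau\log p/n}$.

\section{Discussion}

The effective $\ell_1$ norm determines, up to absolute constants, how well a column of $\Omega$ can be recovered locally from an entrywise accurate pilot. For a fixed matrix, $\mu_j$ increases to $|\beta_j^*|_1$ as $\delta\to0$, which explains why the ordinary $\ell_1$ norm appears in earlier bounds. Remark \ref{rem:hub} shows how far apart the two can be when $p$ is much larger than $1/\delta$.

The proofs of \eqref{eq:main} and Theorem \ref{thm:3} do not use the form of $e_j$. They apply to the estimation of $\Omega y$ for any known $y\ne0$, with $\mu(y)$ in place of $\mu_j$.

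Our lower bounds concern the pilot model \eqref{eq:pilot} and the fourth moment model. We do not claim that Corollary \ref{cor:1} is optimal. Gaussian and Gaussian copula samples carry more information than \eqref{eq:pilot}, and the papers cited in the Introduction exploit it. The lower bounds also concern column norms only. We leave open an analogue of Theorem \ref{thm:3} for the spectral and Frobenius norms that takes sparsity into account.

\section{Appendix}

Write $E=\hS-\Sigma$. By \eqref{eq:pilot}, $|Ev|_\infty\le\delta|v|_1$ for all $v$. We begin with three facts about the effective norm.

\begin{lemma}\label{lem:1}
Let $G=\{g\in\mR^p:\ |g|_\infty\le1,\ \delta\,g\trans\Omega g\le1\}$.
\begin{itemize}
\item[(i)] For all $x$, we have $\mu(x)=\max_{g\in G}g\trans\Omega x$.
\item[(ii)] If $\Sigma'\in\cN_\delta(\Sigma)$ and $\mu'$ is its effective norm at level $\delta$, then $\mu'(x)\le2\mu(x)$ for all $x$.
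\item[(iii)] For $g\in G$, the matrix $\Sigma_g=\Sigma+\delta gg\trans$ lies in $\cN_\delta(\Sigma)$ and satisfies $\Sigma\preceq\Sigma_g\preceq2\Sigma$. Moreover, $\Omega-\Sigma_g^{-1}=\gamma\,\Omega gg\trans\Omega$ for some $\gamma\in[\delta/2,\delta]$.
\end{itemize}
\end{lemma}

\noindent\textbf{Proof.}
(i) The map $w\mapsto\min_b\{|b|_1+\delta^{-1/2}|w-b|_\Sigma\}$ is a norm. Its unit ball is the convex hull of $\{|w|_1\le1\}$ and $\{|w|_\Sigma\le\sqrt\delta\}$. The dual unit ball is the intersection of the polars of these two sets, which is $G$. Apply norm duality at $w=\Omega x$.

(ii) Put $\Omega'=(\Sigma')^{-1}$, so that $\Omega'\preceq\Omega$. For every $b$,
\[
|\Omega'x-b|_{\Sigma'}^2=x\trans\Omega'x-2b\trans x+b\trans\Sigma'b\le|\Omega x-b|_\Sigma^2+\delta|b|_1^2 .
\]
Hence $\mu'(x)\le2|b|_1+\delta^{-1/2}|\Omega x-b|_\Sigma$. Take $b$ to be a minimizer in \eqref{eq:mu}.

(iii) Membership in $\cN_\delta(\Sigma)$ follows from $|g|_\infty\le1$. By the Cauchy--Schwarz inequality, $\delta(g\trans v)^2\le\delta|g|_\Omega^2|v|_\Sigma^2\le|v|_\Sigma^2$ for all $v$, so $\Sigma_g\preceq2\Sigma$. The Sherman--Morrison formula gives the last claim with $\gamma=\delta/(1+\delta g\trans\Omega g)$. \hfill$\square$

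\subsection{Proof of Theorem \ref{thm:1}}

We drop the index $j$ from $\hb_j$ and $\beta_j^*$. Let $b$ attain the minimum defining $\mu_j$, and put
\[
m=|b|_1,\qquad a=\delta^{-1/2}|\beta^*-b|_\Sigma,\qquad\text{so that}\quad m+a=\mu_j>0 .
\]
For a solution $\hb$, write $B=|\hb|_1$ and $h=\hb-\beta^*$. Since $\Sigma\beta^*=e_j$, the KKT condition \eqref{eq:kkt} reads
\begin{align}\label{eq:pop}
\Sigma h=-E\hb-\lambda z .
\end{align}
We also have $z\trans(\hb-b)\ge B-m$ and $|\hb-b|_1\le B+m$.

\medskip\noindent\textbf{Step 1: existence and $B\le2\mu_j$ under (T1).}
For every $u$ we have $|u|_\Sigma\le|u|_{\hS}+\sqrt\delta|u|_1$. Therefore
\begin{align}\label{eq:grad}
u\trans(e_j-\hS b)=u\trans\Sigma(\beta^*-b)-u\trans Eb
\le\sqrt\delta\,a|u|_\Sigma+\delta m|u|_1
\le\sqrt\delta\,a|u|_{\hS}+\frac\lambda3|u|_1 ,
\end{align}
where the last step uses $\delta(a+m)\le\lambda/3$. If $Q$ denotes the objective in \eqref{eq:scio}, it follows that
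\[
Q(b+u)-Q(b)\ge\frac12|u|_{\hS}^2-\sqrt\delta\,a|u|_{\hS}+\frac{2\lambda}3|u|_1-2\lambda m
\ge\frac{2\lambda}3|u|_1-2\lambda m-\frac{\delta a^2}2 .
\]
So $Q$ is coercive and has a minimizer. Multiply \eqref{eq:kkt} by $u=\hb-b$ and use \eqref{eq:grad}:
\[
\lambda(B-m)\le-|u|_{\hS}^2+\sqrt\delta\,a|u|_{\hS}+\frac\lambda3(B+m)\le\frac{\delta a^2}4+\frac\lambda3(B+m).
\]
Since $\lambda\ge3\delta a$, this gives $B\le2m+3\delta a^2/(8\lambda)\le2m+a/8\le2\mu_j$.

\medskip\noindent\textbf{Step 2: existence and $B\le2\mu_j$ under (T2).}
The function \eqref{eq:cal} is at least $\delta|\beta|_1^2-|\beta|_1$, so it has a global minimizer. The first order condition at that point is \eqref{eq:kkt} with $\lambda=3\delta B$.

Now let $\hb$ be any solution, and put $u=\hb-b=h+(\beta^*-b)$. On one hand,
\[
u\trans\Sigma h\ge|h|_\Sigma^2-\sqrt\delta\,a|h|_\Sigma\ge-\delta a^2/4 .
\]
On the other hand, \eqref{eq:pop} gives
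\[
u\trans\Sigma h\le\delta B(B+m)-3\delta B(B-m)=-2\delta(B^2-2Bm).
\]
Thus $(B-m)^2\le m^2+a^2/8\le\mu_j^2$, and $B\le2\mu_j$. Also $B>0$, because $\hb=0$ would give $e_j=0$ in \eqref{eq:kkt}.

Under both rules we have now shown that
\begin{align}\label{eq:facts}
B\le2\mu_j,\qquad 0<\lambda\le\lambda_j,\qquad 3\delta\mu_j\le\lambda_j,\qquad |E\hb|_\infty\le\delta B\le\frac23\lambda .
\end{align}

\medskip\noindent\textbf{Step 3: proof of \eqref{eq:main}.}
Put $\rho=\frac53\lambda_j$. By \eqref{eq:pop} and \eqref{eq:facts}, $|\Sigma h|_\infty\le\rho$. Hence
\[
|h|_\Sigma^2=(\hb-b)\trans\Sigma h+(b-\beta^*)\trans\Sigma h\le(2\mu_j+m)\rho+\sqrt\delta\,a|h|_\Sigma .
\]
With $w=\sqrt\delta|h|_\Sigma$, this says $w^2\le\delta(2\mu_j+m)\rho+\delta aw$. If $w>\rho$, then $w^2\le3\delta\mu_jw\le\lambda_jw$, which contradicts $w>\rho>\lambda_j$. So $w\le\rho$.

Since $w^2=\delta(\Sigma h)\trans\Omega(\Sigma h)$, we conclude that $\Sigma h/\rho\in G$. The set $G$ is symmetric, so Lemma \ref{lem:1}(i) yields
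\[
|x\trans h|=|(\Sigma h)\trans\Omega x|\le\rho\,\mu(x).
\]

\medskip\noindent\textbf{Step 4: proof of \eqref{eq:capped}.}
Multiplying \eqref{eq:pop} by $h$ and using \eqref{eq:facts} gives the basic inequality
\[
K^{-1}|h|_2^2\le h\trans\Sigma h\le\frac23\lambda|h|_1+\lambda(|\beta^*|_1-|\hb|_1).
\]
For each $i$, we have $|h_i|+|\omega_{ij}|-|\omega_{ij}+h_i|\le2\min\{|h_i|,|\omega_{ij}|\}$ and $2\lambda|h_i|\le h_i^2/(2K)+2K\lambda^2$. Therefore
\[
\frac{|h|_2^2}K+\frac\lambda3|h|_1\le2\lambda\sum_i\min\{|h_i|,|\omega_{ij}|\}
\le\frac{|h|_2^2}{2K}+2\lambda\sum_i\min\{K\lambda,|\omega_{ij}|\}.
\]
As $0<\lambda\le\lambda_j$, both bounds in \eqref{eq:capped} follow. The last claim of the theorem follows from $\min\{y,|\omega|\}\le y^{1-q}|\omega|^q$ for $y>0$ and $0\le q\le1$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:2}}

Write $\hO=(\hat\omega_{ij})$. Taking $x=e_i$ in \eqref{eq:main} gives $|\hat\omega_{ij}-\omega_{ij}|\le\frac53\lambda_j\mu_i$. Under (T2) this bound equals $10\delta\mu_i\mu_j$, which is symmetric in $i$ and $j$. Since $\tilde\omega_{ij}\in\{\hat\omega_{ij},\hat\omega_{ji}\}$, both entrywise claims follow.

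Next, $|\tilde\omega_{ij}|\le|\hat\omega_{ij}|$ implies $|\tilde\omega_{ij}-\omega_{ij}|\le|\hat\omega_{ij}-\omega_{ij}|+2|\omega_{ij}|$. Together with the entrywise bound, this gives
\[
|\tilde\omega_{ij}-\omega_{ij}|\le|\hat\omega_{ij}-\omega_{ij}|+2\min\{\mu_*\lambda_*,|\omega_{ij}|\}.
\]
Summing over $i$ and applying \eqref{eq:capped} proves the bound for $\|\tO-\Omega\|_{L_1}$.

Finally, $\Omega$ is symmetric, so $\|\cO-\hO\|_{L_1}\le\|\Omega-\hO\|_{L_1}$. Hence $\|\cO-\Omega\|_{L_1}\le2\|\hO-\Omega\|_{L_1}$, and \eqref{eq:capped} applies again. The spectral norm of a symmetric matrix is at most its matrix $\ell_1$ norm. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:3}}

Apply Theorem \ref{thm:1} at $\Sigma'\in\cN_\delta(\Sigma)$. The error of SCIO is at most $10\delta\mu_j'\mu'(\cX)$, which is at most $40\delta\mu_j\mu(\cX)$ by Lemma \ref{lem:1}(ii).

For the lower bound, we show that for every $x\ne0$ there is $g\in G$ with
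\begin{align}\label{eq:sep}
|x\trans(\Omega-\Sigma_g^{-1})e_j|\ge\frac1{10}\,\delta\,\mu_j\,\mu(x).
\end{align}
Put $f_1(g)=g\trans\Omega x/\mu(x)$, $f_2(g)=g\trans\Omega e_j/\mu_j$ and $f=f_1f_2$. By Lemma \ref{lem:1}(iii), it suffices to find $g\in G$ with $|f(g)|\ge1/5$.

By Lemma \ref{lem:1}(i), there are $g_1,g_2\in G$ with $f_1(g_1)=f_2(g_2)=1$. Let $c_1=f_2(g_1)=f(g_1)$ and $c_2=f_1(g_2)=f(g_2)$. If $|c_1|\ge1/5$ or $|c_2|\ge1/5$, we are done. Otherwise, the points $g_\pm=(g_1\pm g_2)/2$ lie in $G$, and
\[
f(g_+)-f(g_-)=\frac{(1+c_2)(c_1+1)-(1-c_2)(c_1-1)}4=\frac{1+c_1c_2}2\ge\frac{12}{25}.
\]
So one of them has $|f|\ge6/25>1/5$. This proves \eqref{eq:sep}.

We may assume $\mu(\cX)>0$. Choose $x\in\cX$ with $\mu(x)=\mu(\cX)$, and take $g$ from \eqref{eq:sep}. The pilot $\hS=\Sigma$ is admissible for both $\Sigma$ and $\Sigma_g$. By the triangle inequality, $T(\Sigma)$ is at distance at least $\delta\mu_j\mu(\cX)/20$ from one of the two targets. \hfill$\square$

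\subsection{Proof of Theorem \ref{thm:4}}

\noindent\textbf{Upper bound.}
Fix a column and put $h=\hb_j-\beta_j^*$. Constants $C$ depend only on $\kappa$.

We first show that $\mu_j\le C\bar\mu$. By \eqref{eq:trivial}, $\mu_j\le|\beta_j^*|_1\le M$. If $q\le1$, H\"older's inequality gives
\[
|\beta_j^*|_1\le\Big(\sum_i|\omega_{ij}|^q\Big)^{\frac1{2-q}}\Big(\sum_i\omega_{ij}^2\Big)^{\frac{1-q}{2-q}}\le\kappa\,s^{1/(2-q)}.
\]
If $q>1$, put $t_0=(s\delta)^{1/q}$, and let $b$ keep the entries of $\beta_j^*$ that exceed $t_0$ in absolute value. Then
\begin{align}\label{eq:thr}
|b|_1\le st_0^{1-q}=t_0/\delta,\qquad
|\beta_j^*-b|_\nu^\nu\le st_0^{\nu-q}=t_0^\nu/\delta\quad(q\le\nu\le2).
\end{align}
Taking $\nu=2$ gives $\mu_j\le(1+\sqrt\kappa)t_0/\delta=(1+\sqrt\kappa)s^{1/q}\delta^{1/q-1}$. Thus $\mu_*\le C\bar\mu$ and $\lambda_j\le Ct$ in all cases.

By \eqref{eq:main} and \eqref{eq:trivial}, $|h|_\infty\le Ct\bar\mu$ and $|h|_2^2\le Ct^2/\delta$. If $q\le1$, then \eqref{eq:capped} also gives $|h|_2^2\le Cst^{2-q}$. If $q>1$, then $t^q\le s\delta$, so $k=1/\delta$. In both cases $|h|_2^2\le Ckt^2$. For $r\ge2$, the claim now follows from $|h|_r\le|h|_2^{2/r}|h|_\infty^{1-2/r}$.

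For $r\le2$ we use $|v|_r^r\le|v|_1^{2-r}|v|_2^{2(r-1)}$. It shows that
\begin{align}\label{eq:interp}
|v|_1\le Ckt\ \text{ and }\ |v|_2^2\le Ckt^2\quad\text{imply}\quad|v|_r\le Ck^{1/r}t .
\end{align}

\noindent\textbf{Case 1:} $q\le1$ or $\bar\mu=M$. Then $|\beta_j^*|_1\le\kappa\bar\mu$, so $|h|_1\le2\mu_j+|\beta_j^*|_1\le Ct/\delta$. If $q\le1$, then also $|h|_1\le Cst^{1-q}$ by \eqref{eq:capped}. Hence $|h|_1\le Ckt$, and \eqref{eq:interp} applies to $h$.

\noindent\textbf{Case 2:} $q>1$ and $\bar\mu<M$. Then $t=t_0$ and $k=1/\delta$. By \eqref{eq:thr}, the vector $v=\hb_j-b$ satisfies $|v|_1\le2\mu_j+|b|_1\le Ckt$ and $|v|_2\le|h|_2+|\beta_j^*-b|_2\le C\sqrt k\,t$. So \eqref{eq:interp} applies to $v$. Adding the bound $|\beta_j^*-b|_r\le k^{1/r}t$ from \eqref{eq:thr} completes the proof of (i).

\medskip\noindent\textbf{Lower bound.}
Replacing $(s,M)$ by $(s/8,M/8)$ multiplies each of $\bar\mu$, $t$ and $k$ by a factor in $[1/8,1]$. It is therefore enough to assume $s,M\ge1$, $\delta\bar\mu^2\le1$ and $p\ge2k$, and to construct $\Omega,\Omega'\in\cV_q(8s,8M)$ with
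\[
\|\Omega^{-1}-(\Omega')^{-1}\|_\infty\le\delta,\qquad\|\Omega-\Omega'\|_{1\to r}\ge c\,\psi_r .
\]
The pilot $\Omega^{-1}$ is then admissible for both matrices, and the triangle inequality finishes the proof.

We have $\bar\mu\ge1$, $kt^q\le s$ and $kt\le\bar\mu\le M$. We also have $k\ge\bar\mu^2$. Indeed $1/\delta\ge\bar\mu^2$, which settles the case $q>1$. For $q\le1$, the bounds $t\le1/\bar\mu$ and $s\ge\bar\mu^{2-q}$ give $st^{-q}\ge\bar\mu^2$. Define positive integers
\[
d=\lfloor\bar\mu^2\rfloor,\qquad m=\lfloor k/d\rfloor,\qquad N=md .
\]
Then $\bar\mu^2/2\le d\le\bar\mu^2$, $k/2\le N\le k$ and $m+N\le p$. Define the $m\times N$ matrix $W$ and the $p\times p$ matrix $\Omega$ by
\[
W=\begin{cases}d^{-1/2}\,I_m\otimes\one_d\trans,&q\le1,\\[2pt] (\sqrt d/N)\,\one_m\one_N\trans,&q>1,\end{cases}
\qquad
\Omega=\begin{pmatrix}I_m&W/2&0\\ W\trans/2&I_N&0\\0&0&I_{p-m-N}\end{pmatrix}.
\]
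The graph is a union of $m$ stars when $q\le1$, and a complete bipartite graph when $q>1$. In both cases $\|W\|_2=1$, the row sums of $W$ are $\sqrt d$, and its column sums are $d^{-1/2}$. So the spectrum of $\Omega$ lies in $[1/2,3/2]$, and $\|\Omega\|_{L_1}\le2M$.

Every column of $\Omega$ has $\sum_i|\omega_{ij}|^q\le2s$. For $q\le1$, the off-diagonal entries contribute at most $d^{1-q/2}\le\bar\mu^{2-q}\le s$. For $q>1$, a column has at most $k$ nonzero off-diagonal entries. Each equals $\sqrt d/(2N)\le\bar\mu/k=t$, so they contribute at most $kt^q\le s$.

Let $g$ be the indicator vector of the middle block. Then $\delta g\trans\Omega g=\delta N\le1$, so $g\in G$. By Lemma \ref{lem:1}(iii),
\[
\Omega':=(\Omega^{-1}+\delta gg\trans)^{-1}=\Omega-\gamma vv\trans,\qquad
v=\Omega g=\Big(\tfrac{\sqrt d}{2}\one_m\trans,\ \one_N\trans,\ 0\Big)\trans,\qquad\frac\delta2\le\gamma\le\delta ,
\]
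and the spectrum of $\Omega'$ lies in $[1/4,3/2]$. We have $\gamma|v|_\infty\le t$, and
\[
\sum_i|v_i|^\nu\le md^{\nu/2}+N\le2k\qquad(0\le\nu\le2).
\]
Each column of $\gamma vv\trans$ therefore has $\ell_1$ norm at most $2kt\le2M$, and its sum of $q$th powers is at most $2kt^q\le2s$. Since $|y+y'|^q\le2|y|^q+2|y'|^q$ for $q\le2$, both $\Omega$ and $\Omega'$ belong to $\cV_q(8s,8M)$.

Finally, the first column of $\Omega-\Omega'$ has $\ell_r$ norm
\[
\frac{\gamma\sqrt d}2|v|_r\ge\frac{\delta\sqrt d}8\max\{N^{1/r},\ m^{1/r}\sqrt d\}
=\frac{\delta\sqrt d}8N^{1/r}\max\{1,\ d^{1/2-1/r}\}\ge c\,\psi_r .
\]
This proves (ii).

The construction remains valid for $q=2$, $s=1$ and $M=\infty$, with $\bar\mu=\delta^{-1/2}$, $t=\delta^{1/2}$ and $k=1/\delta$. It then gives $\|\Omega-\Omega'\|_\infty\ge\delta d/8\ge1/16$, which proves the last claim of Remark \ref{rem:two}. \hfill$\square$

\subsection{Proof of the corollaries}

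\noindent\textbf{Proof of Corollary \ref{cor:1}.}
Work on the event in Proposition \ref{prop:1}. The first bound follows from Theorem \ref{thm:2}, since $\lambda_*\le6\delta M$ and $\|\Omega\|_2\le\kappa$. The second follows from Theorem \ref{thm:4}(i) with $r=\infty$, since $\|\tO-\Omega\|_\infty\le\|\hO-\Omega\|_\infty$. \hfill$\square$

\medskip\noindent\textbf{Proof of Corollary \ref{cor:2}.}
(i) We have $\mE Z_lZ_l\trans=\Sigma$. Each coordinate of $Z_l$ has $L_4$ norm at most $2\sqrt2\sigma$, so each entry of $Z_lZ_l\trans$ has standard deviation at most $8\sigma^2$. The assumptions on $\alpha$ and $n$ give $L\le25\log(1/\alpha)\le n/2$. The block size is thus at least $n/(4L)\ge n/\{100\log(1/\alpha)\}$. By Proposition \ref{prop:2} and a union bound over the entries, with probability at least $1-\alpha$,
\[
\|\hS-\Sigma\|_\infty\le160\sigma^2\sqrt{\log(1/\alpha)/n}=320\delta_n .
\]
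The effective norm is nonincreasing in $\delta$, so Theorem \ref{thm:1} gives the claim.

(ii) We use a rare-event perturbation, a standard device in heavy-tailed mean estimation \citep{devroye}. We may assume $x\ne0$. Take $g$ from \eqref{eq:sep} at level $\delta_n$. Put $\epsilon=\log(1/\alpha)/(4n)\le1/2$, so that $\delta_n=\sigma^2\sqrt\epsilon$. Let $\xi$ be independent of $X\sim P$, equal to $\pm1$ with probability $\epsilon/2$ each and to $0$ otherwise. Let $P'$ be the law of
\[
X+\sigma\epsilon^{-1/4}\xi g .
\]
Its covariance matrix is $\Sigma+\delta_ngg\trans$. Each coordinate of the added term has mean zero and $L_4$ norm at most $\sigma$, so $P'\in\cP(2\sigma)$. By \eqref{eq:sep}, the targets under $P$ and $P'$ differ by at least $2\Delta$, where $\Delta=\delta_n\mu_j\mu(x)/20$.

Given an estimator, let $A$ be the event that it is at distance less than $\Delta$ from the target under $P$. If $P^{\otimes n}(A)<1-\alpha$, we are done. Otherwise, since $P'\ge(1-\epsilon)P$ as measures,
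\[
(P')^{\otimes n}(A)\ge(1-\epsilon)^n(1-\alpha)\ge e^{-2n\epsilon}(1-\alpha)=\sqrt\alpha\,(1-\alpha)>\alpha .
\]
On $A$, the error under $P'$ is at least $\Delta$. \hfill$\square$

\begin{thebibliography}{99}

\bibitem[Avella-Medina et~al.(2018)]{avella}
Avella-Medina, M., H. Battey, J. Fan, and Q. Li (2018). Robust estimation of high-dimensional covariance and precision matrices. \emph{Biometrika} 105, 271--284.

\bibitem[Barron et~al.(2008)]{barron}
Barron, A., A. Cohen, W. Dahmen, and R. DeVore (2008). Approximation and learning by greedy algorithms. \emph{Ann. Statist.} 36, 64--94.

\bibitem[Bradic et~al.(2019)]{bradic}
Bradic, J., V. Chernozhukov, W. Newey, and Y. Zhu (2019). Minimax semiparametric learning with approximate sparsity. arXiv:1912.12213.

\bibitem[Cai et~al.(2011)]{clime}
Cai, T., W. Liu, and X. Luo (2011). A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. \emph{J. Amer. Statist. Assoc.} 106, 594--607.

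\bibitem[Cai et~al.(2016)]{aclime}
Cai, T., W. Liu, and H. Zhou (2016). Estimating sparse precision matrix: optimal rates of convergence and adaptive estimation. \emph{Ann. Statist.} 44, 455--488.

\bibitem[Cai and Low(2015)]{cailow}
Cai, T. and M. Low (2015). A framework for estimation of convex functions. \emph{Statist. Sinica} 25, 423--456.

\bibitem[Chernozhukov et~al.(2020)]{cns}
Chernozhukov, V., W. Newey, and R. Singh (2020). Automatic debiased machine learning of causal and structural effects. arXiv:1809.05224, version of May 2020.

\bibitem[Devroye et~al.(2016)]{devroye}
Devroye, L., M. Lerasle, G. Lugosi, and R. Oliveira (2016). Sub-Gaussian mean estimators. \emph{Ann. Statist.} 44, 2695--2725.

\bibitem[Donoho and Liu(1991)]{donoho}
Donoho, D. and R. Liu (1991). Geometrizing rates of convergence, II. \emph{Ann. Statist.} 19, 633--667.

\bibitem[Liu et~al.(2012)]{skeptic}
Liu, H., F. Han, M. Yuan, J. Lafferty, and L. Wasserman (2012). High-dimensional semiparametric Gaussian copula graphical models. \emph{Ann. Statist.} 40, 2293--2326.

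\bibitem[Liu and Luo(2015)]{scio}
Liu, W. and X. Luo (2015). Fast and adaptive sparse precision matrix estimation in high dimensions. \emph{J. Multivariate Anal.} 135, 153--162.

\bibitem[Loh and Wainwright(2015)]{loh}
Loh, P.-L. and M. Wainwright (2015). Regularized M-estimators with nonconvexity: statistical and algorithmic theory for local optima. \emph{J. Mach. Learn. Res.} 16, 559--616.

\bibitem[Lugosi and Mendelson(2019)]{lm}
Lugosi, G. and S. Mendelson (2019). Mean estimation and regression under heavy-tailed distributions: a survey. \emph{Found. Comput. Math.} 19, 1145--1190.

\bibitem[Massart and Meynet(2011)]{massart}
Massart, P. and C. Meynet (2011). The Lasso as an $\ell_1$-ball model selection procedure. \emph{Electron. J. Stat.} 5, 669--687.

\bibitem[Ren et~al.(2015)]{ren}
Ren, Z., T. Sun, C.-H. Zhang, and H. Zhou (2015). Asymptotic normality and optimalities in estimation of large Gaussian graphical models. \emph{Ann. Statist.} 43, 991--1026.

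\bibitem[Rosenbaum and Tsybakov(2010)]{rt}
Rosenbaum, M. and A. Tsybakov (2010). Sparse recovery under matrix uncertainty. \emph{Ann. Statist.} 38, 2620--2651.

\bibitem[Sun and Zhang(2013)]{sunzhang}
Sun, T. and C.-H. Zhang (2013). Sparse matrix inversion with scaled Lasso. \emph{J. Mach. Learn. Res.} 14, 3385--3418.

\bibitem[Wu et~al.(2021)]{wwl}
Wu, Z., C. Wang, and W. Liu (2021). A unified precision matrix estimation framework via sparse column-wise inverse operator under weak sparsity. arXiv:2107.02999.

\bibitem[Yuan(2010)]{yuan}
Yuan, M. (2010). High dimensional inverse covariance matrix estimation via linear programming. \emph{J. Mach. Learn. Res.} 11, 2261--2286.

\bibitem[Yuan and Lin(2007)]{yuanlin}
Yuan, M. and Y. Lin (2007). Model selection and estimation in the Gaussian graphical model. \emph{Biometrika} 94, 19--35.

\bibitem[Zhao(2026)]{zhao26}
Zhao, T. (2026). Restricted eigenvalues and max-norm bounds for normal-score correlation matrices. arXiv:2612.30003.

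\bibitem[Zhao and Liu(2014)]{epic}
Zhao, T. and H. Liu (2014). Calibrated precision matrix estimation for high-dimensional elliptical distributions. \emph{IEEE Trans. Inform. Theory} 60, 7874--7887.

\end{thebibliography}
\end{document}
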